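\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{indentfirst}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof that statistical leverage scores\\ can be approximated in the sample model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\mathbb{R}^{m\times n}$, and let $P$ be the orthogonal projector onto its column space. The statistical leverage scores of $A$ are the diagonal entries of $P$. Zuo and Xiang showed that, with sample and query access to $A$, a score can be approximated to additive error in time polylogarithmic in the matrix size. We give an elementary proof of their theorem. An iteration that samples one entry of $A$ per step approximates a column of $P$, and its analysis consists of two sums, one scalar recursion and Markov's inequality. No matrix perturbation theory or low rank approximation is involved. Independently, we give a short analysis of their original algorithm, which is correct when its truncation parameter is at least the rank and can fail otherwise.

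\medskip
\noindent{\small\textbf{Keywords:} Statistical leverage scores, Sample model, Quantum-inspired algorithm, Randomized Kaczmarz method.}
\end{abstract}

\section{Introduction}\label{sec:intro}
The statistical leverage score of a row tells how strongly that row pulls a least squares fit towards itself. The scores serve as regression diagnostics \cite{HW78} and as sampling weights in randomized matrix algorithms. They can be read off from a QR or singular value decomposition (SVD), and faster approximations were given by Drineas et al.\ \cite{DMMW12}, Clarkson and Woodruff \cite{CW13}, and Sobczyk and Gallopoulos \cite{SG21}. All of these methods read the whole matrix.

Quantum algorithms for the problem were studied by Liu and Zhang \cite{LZ17} and by Shao \cite{Shao23}. Tang \cite{Tang19}, building on Frieze, Kannan and Vempala \cite{FKV04}, showed that classical algorithms with suitable sampling access can also depend only logarithmically on the dimensions. Zuo and Xiang \cite{ZX21} brought this approach to leverage scores. They construct approximate left singular vectors from the SVD of a small submatrix. Their proof passes through two Gram matrix estimates, the Weyl and Hoffman--Wielandt inequalities, a low rank approximation bound, a perturbation theorem for Cholesky factors, principal angles, and inner product estimation.

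A second line of work treats linear systems in the same model by stochastic gradient methods. It is due to Gily\'en, Song and Tang \cite{GST22} and Shao and Montanaro \cite{SM21}, and its analysis was simplified by Chen et al.\ \cite{CKR25}. This is the work closest to ours. Indeed, the $i$-th score is the $i$-th entry of the minimum norm solution of $A^Tx=A^Te_i$, so such a solver also yields a score estimator. Even in the simplified form of \cite{CKR25}, that route requires row and column mini-batches, two moment lemmas for the batches, and an induction to bound the iterates.

In this paper we prove the theorem of Zuo and Xiang directly. We approximate the projection of $e_i$ onto the column space by the iteration of Zouzias and Freris \cite{ZF13}, with damped steps and with each inner product replaced by the one-entry estimator of \cite{GST22}. Both ingredients are thus known. Our observation is that, when the estimator is applied to the residual $e_i-x$, very little analysis remains. Its second moment is at most $\|e_i-x\|^2$, and by Pythagoras' theorem this is at most the current squared error plus one. We need no batches, no separate treatment of a right-hand side, and no separate bound on the iterates.

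\begin{Definition}\label{def:sls}
Let $A\in\mathbb{R}^{m\times n}$ have rank $r\ge1$. Let the columns of $U_A\in\mathbb{R}^{m\times r}$ be an orthonormal basis of its column space $\mathrm{col}(A)$, and put $P=U_AU_A^T$. The $i$-th statistical leverage score of $A$ is $\ell_i=\|(U_A)_{i,:}\|^2=(Pe_i)_i$.
\end{Definition}

We write $[m]=\{1,\dots,m\}$, $e_i$ for the $i$-th standard basis vector, and $A_{i,:}$ and $A_{:,j}$ for rows and columns. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. With $\sigma_{\min}(A)$ the least nonzero singular value, the condition number is $\kappa=\|A\|/\sigma_{\min}(A)$, and we set
\[
K=\frac{\|A\|_F^2}{\sigma_{\min}(A)^2}=\kappa^2\,\frac{\|A\|_F^2}{\|A\|^2}\ \ge\ r\ \ge\ 1 .
\]
The main result is \cite[Theorem 1]{ZX21}, in the following explicit form.

\begin{Theorem}\label{thm:main}
Let $A\in\mathbb{R}^{m\times n}$ satisfy Assumption \ref{asu}, and let $\epsilon,\delta\in(0,1)$ and $i\in[m]$. Algorithm \ref{alg} returns a number $\tilde\ell_i$ such that $|\ell_i-\tilde\ell_i|<\epsilon$ with probability at least $1-\delta$. It uses $O(N^2)$ samples and queries and $O(N^2\log(mn))$ time, where
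\begin{equation}\label{eq:N}
N=\left\lceil\frac{2K^2}{\epsilon^2\delta}\,\ln\frac{2}{\epsilon^2\delta}\right\rceil .
\end{equation}
In particular, for every $k\in\mathbb{N}_+$ the cost is $O\big(\mathrm{poly}\big(k,\kappa,\frac1\epsilon,\frac1\delta,\frac{\|A\|_F}{\|A\|},\log(mn)\big)\big)$.
\end{Theorem}

Up to logarithms the time is $K^4\epsilon^{-4}\delta^{-2}$, against $k^6K^{12}\epsilon^{-12}\delta^{-3}$ in \cite{ZX21}. There the integer $k$ is the number of singular vectors retained; Algorithm \ref{alg} has no such parameter. Since the statement in \cite{ZX21} also names a particular algorithm, we add an independent short proof for that algorithm when $k\ge r$ (Theorem \ref{thm:svd}). For $k<r$ that algorithm can fail (Remark \ref{rem:k}).

Section \ref{sec:model} fixes the model and Section \ref{sec:alg} describes the algorithm. Section \ref{sec:analysis} contains the analysis, and Section \ref{sec:concl} concludes. The whole proof of Theorem \ref{thm:main} is Lemma \ref{lem:moments} and Section \ref{sec:proof}.

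\section{Sample model and data structure}\label{sec:model}
We use only the following part of the access granted in \cite[Section 2]{ZX21}.

\begin{Assumption}\label{asu}
The matrix $A\in\mathbb{R}^{m\times n}$ is nonzero, and each of these operations takes $O(\log(mn))$ time:
\begin{enumerate}
\item[1)] drawing $j\in[n]$ with probability $\|A_{:,j}\|^2/\|A\|_F^2$;
\item[2)] for a nonzero column $j$, drawing $s\in[m]$ with probability $A_{s,j}^2/\|A_{:,j}\|^2$;
\item[3)] reading an entry of $A$, a column norm, or $\|A\|_F$.
\end{enumerate}
\end{Assumption}

Binary trees holding partial sums of squared entries provide these operations \cite{Tang19}. Performing 1) and then 2) gives the pair $(s,j)$ with probability $A_{s,j}^2/\|A\|_F^2$. We call this \emph{sampling an entry}; a zero entry is never sampled. As in \cite{ZX21}, arithmetic operations have unit cost, and $\kappa$ and $\|A\|$, hence $K$, are available for setting parameters. Any upper bound on $K$ may be used in its place in Algorithm \ref{alg} and Theorem \ref{thm:main}.

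\section{Algorithm description}\label{sec:alg}
\subsection{Subsampling a single entry}
One sampled entry gives an unbiased estimate of $AA^Tz/\|A\|_F^2$. The estimator is that of \cite[Definition 2.1]{GST22}, transposed and with a single sample.

\begin{Lemma}\label{lem:moments}
Fix $z\in\mathbb{R}^m$, sample an entry $(s,j)$, and put $g=\dfrac{z_s}{A_{s,j}}A_{:,j}$. Then
\[
\mathbb{E}\,g=\frac{AA^Tz}{\|A\|_F^2},\qquad \mathbb{E}\,\|g\|^2\le\|z\|^2 .
\]
\end{Lemma}

\begin{proof}
Summing over the pairs with $A_{s,j}\ne0$, we have
\[
\mathbb{E}\,g=\sum_{s,j}\frac{A_{s,j}z_s}{\|A\|_F^2}A_{:,j}=\frac{AA^Tz}{\|A\|_F^2},
\qquad
\mathbb{E}\,\|g\|^2=\sum_{s,j}\frac{z_s^2\,\|A_{:,j}\|^2}{\|A\|_F^2}\le\|z\|^2 .\qedhere
\]
\end{proof}

\subsection{An iterative algorithm for statistical leverage scores}
Let $\alpha>0$ be a step size. We approximate $Pe_i$ by the iteration
\begin{equation}\label{eq:iter}
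x^{(0)}=0,\qquad x^{(t)}=x^{(t-1)}+\alpha g^{(t)},
\end{equation}
where $g^{(t)}$ is the vector of Lemma \ref{lem:moments} for $z=e_i-x^{(t-1)}$ and a fresh sample $(s_t,j_t)$. Each step adds a multiple of one column of $A$, so $x^{(t)}=\sum_{u\le t}c_uA_{:,j_u}$. Algorithm \ref{alg} carries out \eqref{eq:iter} while storing only the pairs $(c_u,j_u)$, and it returns the $i$-th entry of $x^{(N)}$.

\begin{algorithm}[H]
\caption{Statistical leverage score by single-entry sampling.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$ as in Assumption \ref{asu}, $i\in[m]$, $\epsilon,\delta\in(0,1)$, $\alpha=\frac{\epsilon^2\delta}{2K}$, and $N$ from \eqref{eq:N}.
\ENSURE An estimate $\tilde\ell_i$ of $\ell_i$.
\FOR{$t=1,\dots,N$}
\STATE Sample an entry $(s_t,j_t)$, independently of the earlier ones.
\STATE Set $c_t=\dfrac{\alpha}{A_{s_t,j_t}}\Big((e_i)_{s_t}-\sum_{u<t}c_uA_{s_t,j_u}\Big)$.
\ENDFOR
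\STATE Return $\tilde\ell_i=\sum_{t=1}^Nc_tA_{i,j_t}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Averaging $g$ over $s$ with $j$ fixed gives the orthogonal projection of $z$ onto $A_{:,j}$, which is the step used in \cite{ZF13}. The recursion \eqref{eq:rec} below has the form familiar from the randomized Kaczmarz method \cite{SV09} and stochastic gradient descent \cite{BM11,GST22}.
\end{remark}

\section{Algorithm analysis}\label{sec:analysis}
\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $y=e_i-Pe_i$ and $w^{(t)}=Pe_i-x^{(t)}$. Then $y\perp\mathrm{col}(A)$, $\|y\|\le1$ and $w^{(t)}\in\mathrm{col}(A)$.

Condition on the first $t-1$ samples and write $w=w^{(t-1)}$. Step $t$ uses $z=e_i-x^{(t-1)}=w+y$, for which $A^Tz=A^Tw$ and $\|z\|^2\le\|w\|^2+1$. Also $\|A^Tw\|\ge\sigma_{\min}(A)\|w\|$, because $w\in\mathrm{col}(A)$. Lemma \ref{lem:moments} therefore gives
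\begin{equation}\label{eq:rec}
\begin{aligned}
\mathbb{E}\,\|w^{(t)}\|^2=\mathbb{E}\,\|w-\alpha g^{(t)}\|^2
&\le\|w\|^2-2\alpha\frac{\|A^Tw\|^2}{\|A\|_F^2}+\alpha^2\big(\|w\|^2+1\big)\\
&\le\Big(1-\frac{2\alpha}{K}+\alpha^2\Big)\|w\|^2+\alpha^2
\le\Big(1-\frac{\alpha}{K}\Big)\|w\|^2+\alpha^2,
\end{aligned}
\end{equation}
where the last step uses $\alpha\le1/K$. Take full expectations, start from $\|w^{(0)}\|=\|Pe_i\|\le1$, and sum the geometric series:
\[
\mathbb{E}\,\|w^{(N)}\|^2\le e^{-\alpha N/K}+\alpha K\le\frac{\epsilon^2\delta}{2}+\frac{\epsilon^2\delta}{2}=\epsilon^2\delta .
\]
Since $\ell_i-\tilde\ell_i$ is the $i$-th entry of $w^{(N)}$, Markov's inequality yields $\Pr(|\ell_i-\tilde\ell_i|\ge\epsilon)\le\delta$.

Step $t$ samples one entry, reads $t$ entries and performs $O(t)$ arithmetic operations. The output reads $N$ more entries. The total is $O(N^2)$ operations, each taking $O(\log(mn))$ time.
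\end{proof}

\subsection{The SVD-based algorithm}\label{sec:svd}
This subsection is not needed for Theorem \ref{thm:main}. It treats the algorithm of \cite[Algorithms 1 and 2]{ZX21}, which has parameters $p$, $k$ and $\xi$.

A \emph{$p$-sample} of a matrix $M$ consists of $p$ columns of $M$, drawn independently with probabilities proportional to their squared norms and rescaled to norm $\|M\|_F/\sqrt p$. It has the same Frobenius norm as $M$. The algorithm takes a $p$-sample $S$ of $A$, held implicitly, and a $p$-sample $W^T$ of $S^T$. (To draw a row of $S$, apply operation 2) to a uniformly chosen column of $S$.) The $k$ largest singular values of $W$, with zeros discarded, form the diagonal matrix $\Sigma$, and their right singular vectors form $V$. Put $\hat U=SV\Sigma^{-1}$. For an index $i$, the output is $\tilde\ell_i=\|h\Sigma^{-1}\|^2$, where the row vector $h$ estimates $S_{i,:}V$ to the precision
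\begin{equation}\label{eq:prec}
|h_j-S_{i,:}V_{:,j}|\le\xi\|A\|_F\quad\text{for all }j .
\end{equation}

The choices in \cite{ZX21} are $p=\lceil1/(\theta^2\delta)\rceil$, with a $\theta$ smaller than $\epsilon/(196K)$, and $\sqrt k\,\xi=\big(1+\frac{2\epsilon}{(4k+5)K}\big)^{1/2}-1$. They imply the only two conditions we need:
\begin{equation}\label{eq:par}
p\ge\frac{128K^2}{\epsilon^2\delta},\qquad \sqrt k\,\xi\le\frac{\epsilon}{9K}.
\end{equation}

\begin{Theorem}\label{thm:svd}
Let $\epsilon,\delta\in(0,1)$ and $k\ge r$, and assume \eqref{eq:par}. With probability at least $1-\delta$ over $S$ and $W$, we have $|\ell_i-\tilde\ell_i|<\epsilon$ for every $i\in[m]$ and every $h$ satisfying \eqref{eq:prec}.
\end{Theorem}

\begin{proof}
Rescale so that $\sigma_{\min}(A)=1$ and $\|A\|_F^2=K$. If $C$ is a $p$-sample of $M$, then $CC^T$ is the average of $p$ independent matrices, each with mean $MM^T$ and Frobenius norm $\|M\|_F^2$. Hence $\mathbb{E}\|CC^T-MM^T\|_F^2\le\|M\|_F^4/p$. Apply this to $M=A$ and, given $S$, to $M=S^T$. By Markov's inequality, with probability at least $1-128K^2/(p\epsilon^2)\ge1-\delta$,
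\begin{equation}\label{eq:gram}
\|SS^T-AA^T\|\le\epsilon/8\quad\text{and}\quad\|W^TW-S^TS\|\le\epsilon/8 .
\end{equation}

Assume \eqref{eq:gram}. A symmetric perturbation moves each ordered eigenvalue by at most its norm (Weyl's inequality), so the $r$-th singular value of $W$ satisfies $\sigma_r(W)^2\ge1-\epsilon/4\ge1/2$. As $\mathrm{rank}\,W\le r\le k$, it follows that $\|\Sigma^{-1}\|^2\le2$ and that $\hat U$ has exactly $r$ columns. These columns lie in $\mathrm{col}(A)$, so $\hat U=U_AB$ with $B$ \emph{square}. Thus $BB^T$ has the same eigenvalues as $B^TB=\hat U^T\hat U$, and
\begin{equation}\label{eq:square}
\|BB^T-I\|=\|\hat U^T\hat U-I\|=\|\Sigma^{-1}V^T(S^TS-W^TW)V\Sigma^{-1}\|\le\epsilon/4 .
\end{equation}
Since $\hat U_{i,:}=(U_A)_{i,:}B$, this gives $\big|\|\hat U_{i,:}\|^2-\ell_i\big|\le\epsilon\ell_i/4\le\epsilon/4$.

Finally, \eqref{eq:prec} and \eqref{eq:par} give $d:=\|h\Sigma^{-1}-\hat U_{i,:}\|\le\xi\sqrt{2kK}\le\epsilon/6$. So $\tilde\ell_i$ differs from $\|\hat U_{i,:}\|^2$ by at most $d(2\|\hat U_{i,:}\|+d)\le3d\le\epsilon/2$, and $|\ell_i-\tilde\ell_i|\le3\epsilon/4$.
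\end{proof}

Forming $W$, computing its SVD and evaluating $h=S_{i,:}V$ exactly take $O(p^3+p^2\log(mn))$ time. This is polynomial in the required parameters, both for the least $p$ allowed in \cite{ZX21} and for the least $p$ allowed by \eqref{eq:par}. If $h$ is instead estimated by sampling, as in \cite{ZX21}, then \eqref{eq:prec} may itself fail with probability $\delta$, and one runs the algorithm with $\delta/2$ in place of $\delta$.

\begin{remark}
The variance bound above is from \cite{FKV04}. The lower bound on the singular values of $W$ and the near-orthonormality of $\hat U$ appear in \cite{GLT18} and \cite[Lemmas 7 and 8]{ZX21}, and the fact that such vectors span the whole subspace is used in \cite{GLT18}. Reading leverage scores from a nearly orthonormal basis is the idea of \cite{DMMW12}. The saving here is the first equality in \eqref{eq:square}, which replaces Lemmas 9 and 10 and the proof of Theorem 4 in \cite{ZX21}.
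\end{remark}

\begin{remark}\label{rem:k}
The condition $k\ge r$ is not stated in \cite{ZX21}, but the principal angle formula in the proof of Theorem 4 there requires subspaces of equal dimension. The condition cannot be dropped. Take $A=I_2$, $k=1$ and $\epsilon=\delta=1/10$, so that $\ell_1=\ell_2=1$. Under \eqref{eq:gram} the bounds $\|\hat U^T\hat U-I\|\le\epsilon/4$ and $d\le\epsilon/6$ remain valid. Now $\hat U$ is a single column, so one of its two rows has squared norm below $0.52$, and then \eqref{eq:prec} forces $\tilde\ell_i<0.6$. For one of the two indices the failure probability is therefore at least $0.45\cdot0.9>\delta$. Theorem \ref{thm:main} has no such restriction.
\end{remark}

\section{Conclusions}\label{sec:concl}
A statistical leverage score is one entry of the projection of a unit vector. In the sample model this projection can be approximated with one sampled entry per step, and the single recursion \eqref{eq:rec} proves the theorem of Zuo and Xiang with a smaller running time and no rank parameter. Their own algorithm has a short analysis as well, because for $k\ge r$ its approximate singular vectors form a basis of the exact column space. We have not optimized the exponents, and the mini-batch method of \cite{CKR25} is faster at the price of a longer analysis.

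\end{document}
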